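# How Depth and Width Set the Rank of Low-Rank Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank adaptation (LoRA) often reproduces the learning curve of full fine-tuning. General explanations of this fact need the Neural Tangent Kernel (NTK) regime. We determine the rank at which LoRA follows full fine-tuning when the features are allowed to move by a constant amount. Consider a residual network of width $d$ with $L$ adapted blocks, each scaled by $1/L$, whose frozen weights and data are arbitrary subject to smoothness bounds. Over training time $\tau$, stochastic gradient descent (SGD) on rank-$r$ LoRA follows its dense counterpart with relative error $O(\sqrt{\ell/r}+\tau\sqrt{d/(rL)})$, where $\ell$ is logarithmic in the problem size. The second term is sharp: for the outputs in the worst case, and for the backpropagated signals of every nondegenerate network in the class. The critical rank is therefore $\tau^2d/L$, up to an additive logarithm. This dependence on width comes from the training algorithm. For any smooth architecture, we identify a sharp width-free rank above which LoRA with weight decay has exactly the local minima of trace-norm-regularized full fine-tuning.

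## 1 Introduction

LoRA (Hu et al., 2022) fine-tunes a frozen matrix $W_0\in\mathbb R^{m\times d}$ by training
$$W=W_0+BA,\qquad B\in\mathbb R^{m\times r},\quad A\in\mathbb R^{r\times d},$$
starting from $B=0$ and a random $A$. Above some rank, its loss curves collapse onto one another, and often onto that of full fine-tuning (Schulman et al., 2025). At low rank it can find structurally different solutions (Shuttleworth et al., 2024).

Nguyen-Chi et al. (2026) showed, without linearization, that frozen activations bound the rank of a global minimizer of the trace-norm objective. They leave open what gradient-based LoRA computes, and their results allow spurious local minima. We ask:

> *At what rank does LoRA behave like full fine-tuning, in a network that is not linearized?*

**Contributions.** A random $A$ approximately preserves the length of a forward signal, but $A^\top$ stretches a backward signal by $\sqrt{d/r}$. Earlier blocks learn from this noise, so the features become correlated with $A$ and the usual random projection argument fails. Depth repairs the damage. The residual stream has bounded variation across blocks, so the $L$ small sketches act on it like one sketch with $rL$ rows.

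| | **This work** | Nguyen-Chi et al. (2026) | Jang et al. (2024) | Malladi et al. (2023) |
|---|---|---|---|---|
| Needs the kernel regime | No | No | Yes | Yes |
| Compares training dynamics | Yes | No | No | Yes |
| Shows that LoRA adds no local minima | Yes | No | Yes | No |
| Matching lower bounds | Yes | No | No | No |

- **A rank law for training.** Rank of order $\ell+\tau^2d/L$ suffices for LoRA to follow dense training at every step, on training and held-out examples (Theorem 4.1 and Corollary 4.2).
- **Matching lower bounds.** The term $\tau^2d/L$ is necessary (Theorems 4.1(ii) and 4.3), although a different rank-$r$ algorithm avoids it (Proposition 4.4).
- **Equivalence of landscapes.** Above a threshold set by the spectrum of the features, LoRA creates no local minimum and raises no barrier. No perturbation is needed (Theorem 4.5).

## 2 Related works

**Kernel and random projection views.** The closest result on LoRA dynamics is due to Malladi et al. (2023). They use the Johnson–Lindenstrauss lemma to show that logarithmic rank preserves the fine-tuning kernel. Our first error term recovers that rank scale as $\tau\to0$, and our second shows where it stops being sufficient. Hao et al. (2024) view LoRA as a random compression of gradients, and our comparison process comes from that view. Hayou et al. (2024) identified, by infinite-width scaling arguments, an internal instability of the standard initialization.

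**Dynamics beyond linearization.** Dayi and Chen (2024) and Nwemadji et al. (2026) analyze teacher–student models. Rushka and Klabjan (2026) solve LoRA gradient flow for particular matrix objectives. Outside LoRA, the closest work is Chizat (2025). He shows that randomly initialized ResNets with hidden width $M$ approach a mean-field limit with fluctuations of order $\sqrt{d/(ML)}$. The idea that depth multiplies a hidden dimension is taken from there. Here the backbone is deterministic, may change arbitrarily from block to block, and has dense fine-tuning as its limit.

**Landscapes and expressivity.** Jang et al. (2024) exclude spurious local minima in the NTK regime at rank of order $\sqrt N$ for $N$ samples. Kim et al. (2025), McRae and Zhang (2026) and Zhang et al. (2026) assume restricted convexity or isometry. Our landscape proof starts from the standard fact that the gradient at a stationary point of rank $k$ has $k$ singular values equal to the weight decay. Levin et al. (2025) compare factorized problems with rank-constrained ones, whereas we compare with the unconstrained problem. Zeng and Lee (2024) and Conangla Planes (2026) study which functions an adapter can represent.

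## 3 Problem setup

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_\star$ for the Frobenius, operator and trace norms, and $\sigma_k$ for the $k$-th largest singular value.

**Adapted residual network.** Example $i\in[N]$ enters as a matrix $z_0=x_i\in\mathbb R^{d\times n}$ of $n$ tokens. For $0\le t<L$,
$$h_t=M_tz_t,\qquad u_t=T_th_t,\qquad z_{t+1}=z_t+\tfrac1L\Psi_t(z_t,u_t).$$
Its loss is $g_i(z_L)$. The updates are $T_t\in\mathbb R^{m\times d}$. The matrices $M_t\in\mathbb R^{d\times d}$ and the $C^1$ maps $\Psi_t,g_i$ are fixed.

In a pre-normalized transformer, $T_t$ can be the update of the fused query/key/value projection, of one of its parts, or of the MLP input projection. Normalization gains and centering go into $M_t$. The scalar normalizer of each token commutes with $T_t$ and goes into $\Psi_t$.

Backpropagation starts from $p_L=\nabla g_i(z_L)$ and computes
$$(k_t,q_t)=D\Psi_t(z_t,u_t)^*p_{t+1},\qquad p_t=p_{t+1}+\tfrac1L\big(k_t+M_t^\top T_t^\top q_t\big).\tag{3.1}$$
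The gradient of the loss in $T_t$ is $q_th_t^\top/L$.

**Training.** Fix weights $\omega_{ji}\ge0$ for steps $0\le j<J$, and set
$$G_t^j=\sum_i\omega_{ji}\,q_{t,i}h_{t,i}^\top,\qquad \eta_j=\sum_i\omega_{ji},\qquad \tau=\sum_j\eta_j>0.$$
This covers every minibatch order and learning-rate schedule. Held-out examples have weight zero. With $T_t=B_tA_t$ and $B_t^0=0$, the iteration is
$$B_t^{j+1}=\theta_jB_t^j-G_t^j(A_t^j)^\top,\qquad A_t^{j+1}=\theta_j'A_t^j-\rho\,(B_t^j)^\top G_t^j.\tag{3.2}$$
The factors $\theta_j,\theta'_j\in[0,1]$ implement weight decay, and $\rho\ge0$ is the relative learning rate of $A$. Other multipliers and initial variances can be absorbed into $\omega$ and $\rho$ by rescaling.

**Definition 3.1 (The two runs).** The *LoRA run* starts from $A_t^0=S_t\in\mathbb R^{r\times d}$, where all entries of all $S_t$ are independent $N(0,1/r)$. The *dense run* starts from $A_t^0=I_d$. Its variables carry a bar.

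The dense run is deterministic and has no rank constraint. For $\rho=0$ and $\theta'_j=1$, it is full fine-tuning of the adapted matrices by SGD: $\bar T^{j+1}=\theta_j\bar T^j-\bar G^j$. For $\rho=1$ and $\theta_j=\theta_j'$, it is SGD with weight decay on a full-rank factorization.

**Standing assumption.** We require smoothness only near the dense run.

**Assumption 1 (Regular dense run).** There is $K\ge1$ such that $\tau$, $\rho\tau^2$ and all $\|M_t\|_2$ are at most $K$. At every step $j\le J$, example and depth, we have $\|\bar z_t\|,\|\bar p_t\|,\|\bar A_t\|_2\le K$. Whenever $\|z-\bar z_t\|\le1$ and $\|u-\bar u_t\|\le1$,

- **(a)** $\|D\Psi_t(z,u)\|_2\le K$;
- **(b)** $\|(D\Psi_t(z,u)-D\Psi_t(\bar z_t,\bar u_t))^*\bar p_{t+1}\|\le K(\|z-\bar z_t\|+\|u-\bar u_t\|)$.

Finally, $\nabla g_i$ is $K$-Lipschitz on the unit ball around $\bar z_L$. We call the blocks *globally Lipschitz* if (a) holds without the restriction on $u$.

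For a transformer, scale tokens to have norm of order one. Fix the context length, number of heads and temperature, and bound the spectral norms of the frozen weights. Attention with smoothed normalization is then built from bounded linear and bilinear maps and smooth functions of boundedly many scalars. It therefore satisfies (a) and (b) independently of $d$.

An MLP branch $y\mapsto W_2\,m^{-1/2}\varphi(\sqrt m\,y)$ with bounded $\varphi',\varphi''$ satisfies (a). It satisfies (b) when the entries of $W_2^\top\bar p_{t+1}$ are $O(m^{-1/2})$. Both kinds of block become globally Lipschitz if $u$ is smoothly capped outside a large ball, which leaves the dense run unchanged.

The time $\tau$ may be of order one. The features and the tangent kernel may then change by order one.

## 4 Main results

Throughout, $c,C>0$ denote constants that depend only on $K$.

### 4.1 The rank at which LoRA follows dense training

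For $\delta\in(0,1/2)$, put
$$\ell=\log\frac{8NJL}{\delta},\qquad \varepsilon=\sqrt{\frac\ell r}+\tau\sqrt{\frac d{rL}},\qquad r_{\rm c}=\max_{\text{steps, examples}}\ \frac1{L^2}\sum_t\|\bar A_tM_t\|^2\,\|\bar B_t^\top\bar q_t\|^2 .$$

**Theorem 4.1 (Rank law for LoRA training).** Let Assumption 1 hold. Suppose either that $\varepsilon\le cL^{-1/4}$, or that the blocks are globally Lipschitz and $\varepsilon\le c$.

**(i)** With probability at least $1-\delta$, at every step, example and depth,
$$\|z_t-\bar z_t\|\le C\tau\varepsilon,\qquad |g_i(z_L)-g_i(\bar z_L)|\le C\tau\varepsilon,\qquad\|p_t-\bar p_t\|\le C\varepsilon.$$

**(ii)** With probability at least $0.99-\delta$, the maximum over steps, examples and depths satisfies
$$\max\|p_t-\bar p_t\|\ \ge\ c\sqrt{r_{\rm c}/r}-C\sqrt{\ell/r}.$$

**Corollary 4.2 (Comparison with plain full fine-tuning).** Let $\theta_j'=1$, and let Assumption 1 hold for the dense run with $\rho=0$. Then part (i) holds between that run and LoRA with any $\rho\ge0$, after replacing $\varepsilon$ by $\varepsilon+\rho\tau^2$ in the hypothesis and conclusion.

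**Proof idea.** We compare LoRA with the sketched dense run $(\bar B_tS_t^\top,S_t\bar A_t)$. A blockwise stability estimate would lose a factor $\exp(C\tau\sqrt{d/r})$. We instead measure the forward error by its total variation in depth. In that norm, the sketches jointly amplify every error path by at most $C(1+\sqrt{d/(rL)})$, however the path depends on them. The dual estimate controls the backward pass. Appendix A gives the proof.

**Interpretation.** Dense training moves the stream by $O(\tau)$, so $\varepsilon$ is a relative error. Any accuracy $\epsilon_0$ in the stated range is reached at rank
$$r=C\epsilon_0^{-2}\big(\ell+\tau^2d/L\big).$$
LoRA then attains the training and held-out losses of the dense run, up to $\tau\epsilon_0$. The sample size and the number of steps enter only through $\ell$.

Part (ii) applies to the given network. For full fine-tuning with $M_t=I$,
$$r_{\rm c}=\frac dL\cdot\max\frac1L\sum_t\|\bar T_t^\top\bar q_t\|^2 .$$
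Call the network *nondegenerate* if $r_{\rm c}\gtrsim\tau^2d/L$. This holds, for instance, if $\|\bar T_t^\top\bar q_t\|\gtrsim\tau$ on a constant fraction of blocks at some step and example. For such a network, once $\tau^2d/L\gg\ell$, the backward error has exactly the order $\tau\sqrt{d/(rL)}$.

### 4.2 Necessity of the width term

The next theorem concerns outputs and losses, and holds at every rank.

**Theorem 4.3 (Lower bound).** Let $d\ge4$ and let $L$ be even. There is a network with one example and globally Lipschitz blocks for which the following holds. Take no weight decay, $\rho\le1$, $\tau\le1$ and $\max_j\eta_j\le\tau/2$. Then Assumption 1 holds with $K=10$, and every $\bar T_t^j$ has rank at most one. For every $r\ge1$, with probability at least $0.9$, the final outputs satisfy
$$\|z_L-\bar z_L\|\ge c\,\tau\cdot\tau\sqrt{\frac d{rL}}.$$
On the same event, the LoRA loss changes by at least $c\tau^3d/(rL)$, while the dense loss changes by at most $4\tau$.

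Thus relative error $\epsilon_0$ requires $r\ge c\epsilon_0^{-2}\tau^2d/L$, and the loss curves separate when $rL\ll\tau^2d$.

A different low-rank algorithm avoids this cost. Let $\operatorname{shrink}_r$ replace each singular value $\sigma_i$ of a matrix by $(\sigma_i-\sigma_{r+1})_+$. The following uses the accounting behind Frequent Directions (Liberty, 2013).

**Proposition 4.4 (Width-free tracking by shrinkage).** Let Assumption 1 hold for full fine-tuning without weight decay, and let $r\ge C$. The iteration $T_t^{j+1}=\operatorname{shrink}_r(T_t^j-G_t^j)$, started at zero, satisfies $\|z_t-\bar z_t\|\le C\tau/r$ at every step, example and depth.

### 4.3 The rank at which the landscapes agree

This subsection needs neither the residual form nor Assumption 1. Let $\mathcal L$ be a loss of the tuple $T=(T_t)$ that is bounded below and has locally Lipschitz gradient. The chain rule gives $\nabla_t\mathcal L=Q_tH_t^\top/N$, where $H_t$ collects the inputs of block $t$ and $Q_t$ collects the gradients with respect to its outputs. For $\lambda>0$, set
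$$\mathcal F(T)=\mathcal L(T)+\lambda\sum_t\|T_t\|_\star,\qquad \mathcal F_r(B,A)=\mathcal L\big((B_tA_t)_t\big)+\frac\lambda2\sum_t\big(\|B_t\|^2+\|A_t\|^2\big).$$
A factorization is *balanced* if $B_t^\top B_t=A_tA_t^\top$ for all $t$. Let $\mathcal X_r$ be the set of tuples whose blocks all have rank at most $r$.

Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $H_tH_t^\top/N$, and let $\kappa^2=\|Q_t\|^2/N$. The *soft bottleneck rank* $r_\lambda(a)$ is the largest $k$ for which
$$\lambda^2\sum_{i\le k}\frac1{\mu_i}\le\kappa^2\tag{4.1}$$
holds at some block and some $T$ with $\mathcal F(T)\le a$. Here $1/0=\infty$.

**Theorem 4.5 (Equivalence of landscapes).** Let $r\ge\max\{1,r_\lambda(a)\}$.

**(i)** A point with $\mathcal F_r(B,A)<a$ is a local minimizer of $\mathcal F_r$ if and only if it is balanced and $(B_tA_t)_t$ is a local minimizer of $\mathcal F$ among updates of all ranks. Every local minimizer of $\mathcal F$ with value below $a$ arises in this way.

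**(ii)** For every $b\le a$, the inclusion $\mathcal X_r\cap\{\mathcal F<b\}\subseteq\{\mathcal F<b\}$ is a weak homotopy equivalence. In particular, the rank constraint raises no barrier below level $a$.

**(iii)** Threshold (4.1) is sharp for every feature matrix $H$. If $\lambda^2\sum_{i\le k}\mu_i^{-1}<\kappa_0^2$, there is a convex loss of $TH$, with $\kappa\le\kappa_0$ everywhere, for which all minimizers of $\mathcal F$ have rank at least $k$.

**Interpretation.** Inequality (4.1) forces $k\le\operatorname{rank}H_t$, which is the hard bottleneck. By Cauchy–Schwarz, it also forces $k\le\kappa(\sum_i\mu_i)^{1/2}/\lambda$, which involves neither width nor sample size. For bounded signals and $\lambda\asymp N^{-1/2}$, this is the order $\sqrt N$ that Jang et al. (2024) obtain under linearization. If $\mu_i\le i^{-\alpha}$, the threshold is $O((\kappa/\lambda)^{2/(1+\alpha)})$. Above the threshold, any spurious local minimum of LoRA below level $a$ is already a local minimum of the full objective.

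## 5 Conclusion

Two different ranks govern LoRA outside the kernel regime. Its landscape agrees with that of full fine-tuning above a rank set by the feature spectrum and the weight decay. Its trajectory agrees once the total rank $rL$ is large compared with $\tau^2d$ and $r$ is at least logarithmic.

**Limitations.** The training results concern SGD over bounded time with residual branches scaled by $1/L$. Their constants grow rapidly with $K$, through which the context length enters. They do not cover Adam, adapters that read another adapter's output within a block, or initializations so small that $\rho\tau^2$ is large. We do not claim that the term $\sqrt{\ell/r}$ is optimal. Theorem 4.5 does not remove local minima of the full objective.

## References

- A. Carbery and J. Wright (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*
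- L. Chizat (2025). The hidden width of deep ResNets: tight error bounds and phase diagrams. Preprint.
- G. Conangla Planes (2026). How much rank does LoRA need? Rank-error bounds for transformer attention. arXiv:2608.26052.
- A. K. Dayi and S. Chen (2024). Gradient dynamics for low-rank fine-tuning beyond kernels. Preprint.
- Y. Hao, Y. Cao and L. Mou (2024). Flora: low-rank adapters are secretly gradient compressors. *ICML*.
- S. Hayou, N. Ghosh and B. Yu (2024). The impact of initialization on LoRA finetuning dynamics. *NeurIPS*.
- E. Hu et al. (2022). LoRA: low-rank adaptation of large language models. *ICLR*.
- U. Jang, J. D. Lee and E. K. Ryu (2024). LoRA training in the NTK regime has no spurious local minima. *ICML*.
- J. Kim, J. Kim and E. K. Ryu (2025). LoRA training provably converges to a low-rank global minimum or it fails loudly. *ICML*.
- E. Levin, J. Kileel and N. Boumal (2025). The effect of smooth parametrizations on nonconvex optimization landscapes. *Math. Program.*
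- E. Liberty (2013). Simple and deterministic matrix sketching. *KDD*.
- S. Malladi, A. Wettig, D. Yu, D. Chen and S. Arora (2023). A kernel-based view of language model fine-tuning. *ICML*.
- A. D. McRae and R. Y. Zhang (2026). Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381.
- L. Nguyen-Chi, Q. Nguyen, T. Nguyen-Cung and B. T. Nguyen (2026). How finite-rank bottlenecks shape the low-rank adaptation landscape. arXiv:2610.23343.
- G. Nwemadji, B. Loureiro and J. Barbier (2026). When pre-training hurts LoRA fine-tuning. arXiv:2602.02855.
- M. Rushka and D. Klabjan (2026). Rank-accuracy trade-off for LoRA: a gradient-flow analysis. arXiv:2602.10212.
- J. Schulman et al. (2025). LoRA without regret. Thinking Machines Lab.
- R. Shuttleworth, J. Andreas, A. Torralba and P. Sharma (2024). LoRA vs full fine-tuning: an illusion of equivalence. arXiv:2410.21228.
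- Y. Zeng and K. Lee (2024). The expressive power of low-rank adaptation. *ICLR*.
- B. Zhang, C. Fang, X. Ma, J. Teng and Z. Ma (2026). A fine-grained analysis of the LoRA fine-tuning landscape with implications for data selection. arXiv:2610.06542.

## Appendix A. Proofs for Section 4.1

For a sequence indexed by blocks and an interval $I$, write $[x]_I=(L^{-1}\sum_{t\in I}\|x_t\|^2)^{1/2}$. We omit $I$ when it contains all blocks. Put
$$\xi=\sqrt{\ell/r},\qquad\Lambda=1+\sqrt{d/(rL)}.$$
Since $\varepsilon\le1$, we have $2\le\ell\le r$ and $\tau\Lambda\le K+1$.

Write $\|W\|_{(\ell)}=(\mathbb E\|W\|^\ell)^{1/\ell}$. We use Gaussian concentration: a $\sigma$-Lipschitz function of a standard Gaussian vector exceeds its mean by $\sigma x$ with probability at most $e^{-x^2/2}$, and is within $C\sigma\sqrt\ell$ of its mean in $\|\cdot\|_{(\ell)}$.

**Lemma A.1 (Sums of sketches).** For deterministic matrices $X_t,Y_t$, we have $\|S_tY_t\|_{(\ell)}\le C\|Y_t\|$ and
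$$\Big\|\sum_tX_t(S_t^\top S_t-I)Y_t\Big\|_{(\ell)}\le\frac C{\sqrt r}\Big(\sum_t\big(\|X_t\|^2+\ell\|X_t\|_2^2\big)\|Y_t\|^2\Big)^{1/2}.$$

*Proof.* The variable $\|S_tY_t\|$ has mean at most $\|Y_t\|$ and is $\|Y_t\|/\sqrt r$-Lipschitz in $\sqrt rS_t$. This gives the first claim.

Let $S'$ be an independent copy of $S$. By Jensen's inequality, we may replace $I$ by $S_t'^\top S_t'$. Rotating $(S,S')$ by $\pi/4$ turns $S_t^\top S_t-S_t'^\top S_t'$ into $S_t^\top S_t'+S_t'^\top S_t$. The left side is therefore at most $2\|W\|_{(\ell)}$, where $W=\sum_tX_tS_t'^\top S_tY_t$.

Given $S$, the second moment of $\|W\|$ is $r^{-1}\sum_t\|X_t\|^2\|S_tY_t\|^2$. Its squared Lipschitz constant in $\sqrt rS'$ is at most $r^{-1}\sum_t\|X_t\|_2^2\|S_tY_t\|^2$. Apply concentration in $S'$, then Minkowski's inequality and the first claim. ∎

Define the sketched dense run by
$$\tilde B_t=\bar B_tS_t^\top,\qquad\tilde A_t=S_t\bar A_t,\qquad\tilde y_t=\tilde A_t\bar h_t.$$
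The pair $(\tilde B,\tilde A)$ has the same initial value as LoRA and satisfies (3.2) with $\bar G$ in place of $G$. For $0\le a<b\le L$, its backward noise is
$$\Xi_{ab}=\frac1L\sum_{a\le t<b}M_t^\top\bar A_t^\top(S_t^\top S_t-I)\bar B_t^\top\bar q_t .$$

**Lemma A.2 (Good event).** With probability at least $1-\delta$, at all steps and examples,
$$\|\tilde B_t\|\le C\tau,\qquad\|\tilde y_t\|\le C,\qquad\|\tilde B_t\tilde y_t-\bar u_t\|\le C\tau\xi,\qquad\|\Xi_{ab}\|\le C\varepsilon,\tag{A.1}$$
and $\|\tilde A_t\|_2\le C(1+\sqrt{d/r})$. On the same event, for all sequences $v_t\in\mathbb R^{d\times n}$ with $v_0=0$, all $w_t\in\mathbb R^{r\times n}$ and all intervals $I$,
$$[\tilde AMv]_{[0,b)}\le C\Lambda\sum_{t<b-1}\|v_{t+1}-v_t\|,\tag{A.2}$$
$$\Big\|\frac1L\sum_{t\in I}M_t^\top\tilde A_t^\top w_t\Big\|\le C\Lambda\,[w]_I.\tag{A.3}$$

*Proof.* Assumption 1 gives $\|\bar G_t^j\|\le C\eta_j$. Hence $\|\bar B_t\|\le C\tau$, and $\bar A_t^j=a_jI+E_t^j$ with $a_j\in[0,1]$ and $\|E_t^j\|\le C\rho\tau^2\le C$.

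Lemma A.1 now gives the bounds (A.1), and $\|S_tE_t\|\le C$, in the norm $\|\cdot\|_{(\ell)}$. For the third bound, use $\tilde B_t\tilde y_t-\bar u_t=\bar B_t(S_t^\top S_t-I)\bar A_t\bar h_t$. For the fourth, take $X_t=M_t^\top\bar A_t^\top/L$, which has $\|X_t\|^2\le Cd/L^2$. There are at most $10NJL^2$ such quantities. By Markov's inequality, each exceeds $e^3$ times its bound with probability at most $e^{-3\ell}$. The total is at most $\delta/2$.

For a fixed unit vector $v\in\mathbb R^d$, the variable $[SMv]$ has mean at most $K$ and is $K/\sqrt{rL}$-Lipschitz in $\sqrt rS$. Take a union bound over a $1/2$-net of size $5^d$, and do the same for each single $S_t$. With probability at least $1-\delta/2$, this gives $[SMv]\le C\Lambda\|v\|$ for all $v$, and $\|S_t\|_2\le C(1+\sqrt{d/r})$ for all $t$.

Since $\tilde A_t=a_jS_t+S_tE_t$, summing over columns gives
$$[\tilde AMv]\le C\Lambda\|v\|\qquad\text{for every }v\in\mathbb R^{d\times n}.$$
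To get (A.2), write $v_t=\sum_s(v_{s+1}-v_s)\mathbf 1_{t>s}$ and use the triangle inequality. To get (A.3), pair the sum with a unit $v$ and use Cauchy–Schwarz. ∎

**Lemma A.3 (Grönwall inequality in depth).** Let $L'\le L$ and $C_0\ge1$. Suppose that $0\le V_0\le\dots\le V_{L'}$, that $\beta\ge0$, and that
$$V_b\le V_a+C_0\sqrt{(b-a)/L}\;V_{b-1}+\beta\qquad\text{for all }a<b.$$
Then $V_{L'}\le C_1(V_0+\beta)$, where $C_1$ depends only on $C_0$.

*Proof.* Cut $[0,L']$ into at most $8C_0^2+1$ intervals of length at most $\max\{1,\lfloor L/(4C_0^2)\rfloor\}$. On each interval, either $b-1=a$ or the coefficient of $V_{b-1}$ is at most $1/2$. In both cases $V_b\le(2+C_0)(V_a+\beta)$. Iterate. ∎

**Proof of Theorem 4.1(i).** Work on the good event. We first treat globally Lipschitz blocks. At a given step, put
$$e_t=\frac{\|B_t-\tilde B_t\|}{\tau}+\|A_t-\tilde A_t\|,\qquad\Delta=[e]+\xi .$$
Initially $\Delta=\xi$. We assume that $\Delta$ is below a small constant, and close this induction in Step 3.

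*Step 1: forward pass.* Fix an example and set
$$y_t=A_th_t,\qquad f_t=\|y_t-\tilde y_t\|,\qquad v_t=z_t-\bar z_t,\qquad V_b=\sum_{t<b}\|v_{t+1}-v_t\|.$$
Then $\|v_t\|\le V_t$. Suppose that $V_{b-1}\le\tau/K\le1$. Since $y_t-\tilde y_t=(A_t-\tilde A_t)h_t+\tilde A_tM_tv_t$, estimate (A.2) gives
$$[f]_{[0,b)}\le C\Delta+C\Lambda V_{b-1}\le C.\tag{A.4}$$
Expanding $u_t=B_ty_t$ and using (A.1),
$$\|u_t-\bar u_t\|\le C\tau(\xi+e_t+f_t+e_tf_t).\tag{A.5}$$

By (a), $\|v_{t+1}-v_t\|\le\frac KL(\|v_t\|+\|u_t-\bar u_t\|)$. Sum this over $a\le t<b$. By Cauchy–Schwarz and (A.4),
$$\frac1L\sum_{a\le t<b}e_tf_t\le C\Delta,\qquad\frac1L\sum_{a\le t<b}f_t\le C\Delta+C\Lambda\sqrt{\tfrac{b-a}L}\,V_{b-1}.$$
Because $\tau\Lambda\le C$, we obtain
$$V_b\le V_a+C\sqrt{(b-a)/L}\;V_{b-1}+C\tau\Delta .$$
The same inequality holds for all smaller $b$. Lemma A.3 gives $V_b\le C\tau\Delta$, which is at most $\tau/K$. By induction on $b$,
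$$V_L\le C\tau\Delta,\qquad[f]\le C\Delta.\tag{A.6}$$

*Step 2: backward pass.* Put $s_t=\Delta+e_t+f_t$, so that $[s]\le C\Delta$. Put $P_a=\max_{t\ge a}\|p_t-\bar p_t\|$. By (A.6), $P_L\le C\Delta$.

Suppose that $P_{a+1}\le1$, and let $t\ge a$. Then $\|q_t\|\le C$. The difference $(k_t,q_t)-(\bar k_t,\bar q_t)$ equals
$$D\Psi_t(z_t,u_t)^*(p_{t+1}-\bar p_{t+1})+\big(D\Psi_t(z_t,u_t)-D\Psi_t(\bar z_t,\bar u_t)\big)^*\bar p_{t+1}.$$
By (a) and (b), the second term has norm at most $C\min\{1,\|v_t\|+\|u_t-\bar u_t\|\}$. Combine (A.5) with $\min\{1,e_tf_t\}\le e_t+f_t$ to get
$$\|k_t-\bar k_t\|+\|q_t-\bar q_t\|\le C(P_{t+1}+s_t),\qquad\|B_t^\top q_t-\tilde B_t^\top\bar q_t\|\le C\tau(P_{t+1}+s_t).\tag{A.7}$$

Now decompose
$$T_t^\top q_t-\bar T_t^\top\bar q_t=(A_t-\tilde A_t)^\top B_t^\top q_t+\tilde A_t^\top\big(B_t^\top q_t-\tilde B_t^\top\bar q_t\big)+\bar A_t^\top(S_t^\top S_t-I)\bar B_t^\top\bar q_t.$$
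Multiply by $M_t^\top/L$ and sum over $a\le t<b$.

- The first terms have norm at most $C\tau e_t(1+e_t)$, so they contribute at most $C\Delta$.
- By (A.3) and (A.7), the second terms contribute at most $C\tau\Lambda\big(\sqrt{(b-a)/L}\,P_{a+1}+\Delta\big)$.
- The third terms sum to $\Xi_{ab}$.

Hence (3.1) gives
$$\big\|(p_a-\bar p_a)-(p_b-\bar p_b)-\Xi_{ab}\big\|\le C\sqrt{(b-a)/L}\;P_{a+1}+C\Delta.\tag{A.8}$$
Applying this at every starting point in $[a,b)$ yields
$$P_a\le P_b+C\sqrt{(b-a)/L}\,P_{a+1}+C(\Delta+\varepsilon).$$
Lemma A.3, with the order reversed, gives $P_a\le C(\Delta+\varepsilon)\le1$. By downward induction,
$$P_0\le C(\Delta+\varepsilon).\tag{A.9}$$

*Step 3: parameter update.* Subtract the recursions for $(B,A)$ and $(\tilde B,\tilde A)$. The driving terms satisfy
$$\|q_ty_t^\top-\bar q_t\tilde y_t^\top\|\le C(P_0+s_t),\qquad\|B_t^\top q_th_t^\top-\tilde B_t^\top\bar q_t\bar h_t^\top\|\le C\tau(P_0+s_t).$$
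Let $P^j$ be the maximum of $P_0$ over examples at step $j$. Since $\rho\tau\le K/\tau$,
$$e_t^{j+1}\le e_t^j+\frac C\tau\sum_i\omega_{ji}(P^j+s_{t,i}),\qquad\Delta_{j+1}\le\Delta_j+C\frac{\eta_j}\tau(\Delta_j+P^j).\tag{A.10}$$
As $\sum_j\eta_j/\tau=1$, inequalities (A.9) and (A.10) give $\Delta_j\le C\varepsilon$ for all $j$. This closes the induction when $\varepsilon\le c$. The bounds on $z$ and $p$ are (A.6) and (A.9). The loss bound follows because $\nabla g_i$ is bounded near $\bar z_L$.

*Step 4: blocks that are only locally Lipschitz.* The argument above remains valid as long as $\|u_t-\bar u_t\|\le1$. Put $\varepsilon_\infty=\varepsilon+\sqrt L\,\varepsilon^2$, which is small when $\varepsilon\le cL^{-1/4}$. Add $\max_te_t\le C_2\varepsilon_\infty$ to the induction over steps.

When Step 1 reaches block $b$, it has already shown $V_b\le C\tau\varepsilon$. Therefore
$$f_b\le Ce_b+C\big(1+\sqrt{d/r}\big)\tau\varepsilon\le C(e_b+\varepsilon_\infty).$$
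By (A.5), $\|u_b-\bar u_b\|\le1$ if $\varepsilon_\infty$ is small enough, so the pass continues. The first inequality of (A.10) becomes
$$e_t^{j+1}\le e_t^j+C(\eta_j/\tau)(e_t^j+\varepsilon_\infty),$$
with $C$ independent of $C_2$. Choosing $C_2=\exp(C)$ closes the induction. ∎

**Proof of Theorem 4.1(ii).** Let $P^*=\max_jP^j$. On the good event, (A.10) and $\Delta_0=\xi$ give $\Delta_j\le C(\xi+P^*)$. Then (A.8) gives
$$\|\Xi_{0L}\|\le C(\xi+P^*)$$
at every step and example.

Take the step and example that attain $r_{\rm c}$, which are deterministic. For vectors $x,y$, the variance of $x^\top S_t^\top S_ty$ is $(\|x\|^2\|y\|^2+\langle x,y\rangle^2)/r$. Summing over entries and independent blocks gives $\mathbb E\|\Xi_{0L}\|^2\ge r_{\rm c}/r$.

By Carbery and Wright (2001), a nonzero polynomial $f$ of degree at most four in Gaussian variables satisfies $\Pr(|f|\le x\,\mathbb E|f|)\le Cx^{1/4}$, with an absolute constant. Hence $\|\Xi_{0L}\|\ge c\sqrt{r_{\rm c}/r}$ with probability at least $0.99$. The two bounds on $\|\Xi_{0L}\|$ give the claim. ∎

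**Proof of Corollary 4.2.** Now $\tilde A_t=S_t$. The only change is an extra term $\rho\tilde B_t^\top\bar G_t^j$ in the recursion for $A_t-\tilde A_t$. Its norm is at most $C(\eta_j/\tau)\rho\tau^2$. Adding it to (A.10) replaces $\varepsilon$ by $\varepsilon+\rho\tau^2$ in Steps 3 and 4. ∎

## Appendix B. Proofs for Section 4.2

**Proof of Theorem 4.3.** Use one token, and split $\mathbb R^d=\mathbb R\times\mathbb R^{d-2}\times\mathbb R$ with coordinate projections $\Pi_0,\Pi_1,\Pi_2$. The input is $(1,0,0)$.

- For $t<L/2$, set $M_t=\Pi_0$ and $\Psi_t(z,u)=\Pi_1u$.
- For $t\ge L/2$, set $M_t=\Pi_0+\Pi_1$ and $\Psi_t(z,u)=\Pi_2u$.

The final state has the form $(1,v,o)$, and the loss is $-o$.

*The dense run.* By induction, the first half receives zero gradient, so $\bar v=0$. Each block of the second half changes only one entry $b$ of $\bar B_t$ and one diagonal entry $a$ of $\bar A_t$. These start from $(b,a)=(0,1)$ and follow
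$$(b,a)\mapsto(b+\eta_ja,\ a+\rho\eta_jb).$$
Thus $a+b\le e$, $b\le e\tau$ and $\bar o=ab/2\le4\tau$. All updates have rank at most one. The derivatives of $\Psi_t$ and of the loss are constant, and Assumption 1 holds with $K=10$.

*The LoRA run.* Stack the relevant parts of the factors over each half of the network, and divide them by $\sqrt L$. Let $R=rL/2$. The first half gives $Z\in\mathbb R^{(d-2)\times R}$ from the $B_t$ and $\gamma\in\mathbb R^R$ from the $A_t$. The second half gives $\beta\in\mathbb R^R$ from the $B_t$, and $\alpha\in\mathbb R^R$ and $W\in\mathbb R^{R\times(d-2)}$ from the $A_t$. Then
$$v=Z\gamma,\qquad o=\beta^\top(\alpha+WZ\gamma).$$
Iteration (3.2) is gradient ascent on $o$, with step $\eta_j$ for $(\beta,Z)$ and step $\rho\eta_j$ for $(\alpha,W,\gamma)$. Initially $\beta=0$ and $Z=0$, while $\alpha_0,W_0,\gamma_0$ have independent $N(0,1/(rL))$ entries.

The iteration commutes with orthogonal changes of basis in the three spaces involved. Take a singular value decomposition of $W_0$, with signs chosen so that $\alpha_0\ge0$ entrywise, and rotate so that $\gamma_0\ge0$. All parameters now start nonnegative. Since $o$ is a polynomial with nonnegative coefficients, every entry is nondecreasing.

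Put $\tau_j=\sum_{k<j}\eta_k$. Entrywise, $\beta^j\ge\tau_j\alpha_0$, and therefore $\nabla_Zo\ge\tau_jW_0^\top\alpha_0\gamma_0^\top$ at step $j$. Also,
$$\sum_j\eta_j\tau_j=\tfrac12\Big(\tau^2-\sum_j\eta_j^2\Big)\ge\frac{\tau^2}4.$$
At the final step, this gives
$$\|v\|\ge\frac{\tau^2}4\|\gamma_0\|^2\|W_0^\top\alpha_0\|,\qquad o\ge\frac{\tau^3}4\|\gamma_0\|^2\|W_0^\top\alpha_0\|^2 .$$

The variables $\|\gamma_0\|^2$, $\|\alpha_0\|^2$ and $\|W_0^\top\alpha_0\|^2/\|\alpha_0\|^2$ are scaled chi-square variables with means $1/2$, $1/2$ and $(d-2)/(rL)$. Such a variable falls below $x$ times its mean with probability at most $\sqrt{ex}$. Taking $x$ to be a small constant proves both claims. ∎

**Proof of Proposition 4.4.** Let $D_j=\max_t\|T_t^j-\bar T_t^j\|_2$. While $D_j\le c$, all $\|T_t^j\|_2$ are bounded. The ordinary Grönwall inequality, applied to the forward pass and then to (3.1), gives $\|z_t-\bar z_t\|+\|q_t-\bar q_t\|\le CD_j$. Hence
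$$\|G_t^j-\bar G_t^j\|_2\le C\eta_jD_j,\qquad\|G_t^j\|_\star\le C\eta_j.$$

Shrinking by $s=\sigma_{r+1}$ moves a matrix by $s$ in operator norm and lowers its trace norm by at least $(r+1)s$. The gradient steps add at most $C\tau$ to the trace norm of a block. The shrinkage amounts of that block therefore sum to at most $C\tau/r$. It follows that
$$D_j\le C\tau/r+C\sum_{k<j}\eta_kD_k.$$
Thus $D_j\le C\tau/r$, which stays below $c$ when $r\ge C$. ∎

## Appendix C. Proofs for Section 4.3

**Lemma C.1 (Spectral gap of the gradient).** If $\mathcal F(T)\le a$ and $r\ge r_\lambda(a)$, then $\sigma_{r+1}(\nabla_t\mathcal L(T))<\lambda$ for every $t$.

*Proof.* Write $G=QH^\top/N$ and $\Sigma=HH^\top/N$, and restrict to the range of $H$, where $\Sigma$ is invertible. Since $H^\top(HH^\top)^{-1}H$ is a projection, $\operatorname{tr}(G\Sigma^{-1}G^\top)\le\kappa^2$.

The trace of a product of two positive semidefinite matrices is at least the sum of the products of their oppositely ordered eigenvalues. Hence $\sum_i\sigma_i(G)^2/\mu_i\le\kappa^2$. If $\sigma_{r+1}(G)\ge\lambda$, then (4.1) holds with $k=r+1$, a contradiction. ∎

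We also use a consequence of the Courant–Fischer theorem. For a square matrix $W$, every subspace of dimension at least $s$ contains a unit vector $x$ with $\|Wx\|\le\sigma_s(W)$. This vector satisfies
$$\lambda+x^\top Wx\ge\lambda-\sigma_s(W).\tag{C.1}$$

**Proof of Theorem 4.5(i).** Recall that $\mathcal F_r(B,A)\ge\mathcal F((B_tA_t)_t)$, with equality exactly at balanced factorizations. Two balanced factorizations of the same matrix with inner dimension $r$ differ by an orthogonal $r\times r$ matrix.

*From LoRA to $\mathcal X_r$.* Let $(B,A)$ be a local minimizer of $\mathcal F_r$ with value below $a$, and let $T^*$ be its product. Stationarity makes it balanced. Suppose that points of $\mathcal X_r$ with smaller $\mathcal F$ converged to $T^*$. Their balanced factorizations are bounded, so after rotation a subsequence would converge to $(B,A)$. This contradicts local minimality. Thus $T^*$ is a local minimizer of $\mathcal F$ on $\mathcal X_r$.

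Let a block of $T^*$ have rank $k$, singular vectors $U,V$ and gradient $G$. Stationarity on the manifold of rank-$k$ matrices gives
$$G=-\lambda UV^\top+G_\perp,\qquad U^\top G_\perp=0,\qquad G_\perp V=0.\tag{C.2}$$
By Lemma C.1, $\sigma_{r-k+1}(G_\perp)<\lambda$.

*From $\mathcal X_r$ to all ranks.* Take any $T$ near $T^*$. Split each block into its leading $k$ singular triples and a tail $U'D'V'^\top$. Let $\mathcal C$ be the compact set obtained by replacing each $D'$ with a symmetric $X$ satisfying $0\preceq X\preceq D'$.

As $T\to T^*$, the set $\mathcal C$ shrinks to $T^*$, and $U^\top U'$ and $V^\top V'$ tend to zero. So for $T$ close enough, the matrix $W=U'^\top(\nabla_t\mathcal L)V'$ satisfies $\sigma_{r-k+1}(W)<\lambda$ throughout $\mathcal C$.

Minimize $\mathcal F$ over $\mathcal C$, and suppose that some $X$ at the minimizer has rank above $r-k$. By (C.1), its range contains a unit vector $x$ with $\lambda+x^\top Wx>0$. Replacing $X$ by $X-sxx^\top$ is feasible for small $s>0$ and strictly lowers $\mathcal F$. This is impossible, so the minimizer lies in $\mathcal X_r$. Consequently
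$$\mathcal F(T)\ge\min_{\mathcal C}\mathcal F\ge\mathcal F(T^*).$$

*The converse.* A local minimizer of $\mathcal F$ with value below $a$ satisfies (C.2), so Lemma C.1 gives $k\le r$ in every block. Its balanced factorizations are local minimizers of $\mathcal F_r$, by the inequality recalled at the start. ∎

**Proof of Theorem 4.5(ii).** The set $\{\mathcal F\le a\}$ is compact. By Lemma C.1, there is $\nu>0$ with $\sigma_{r+1}(\nabla_t\mathcal L)\le\lambda-\nu$ on it. Write $|T_t|=(T_t^\top T_t)^{1/2}$, and consider the flow
$$\dot T_t=-\sigma_{r+1}(T_t)\,T_t\,(Y_t)_+\,|T_t|,\qquad Y_t=\lambda T_t^\top T_t+\operatorname{sym}\big(T_t^\top(\nabla_t\mathcal L)|T_t|\big).$$
Here $\operatorname{sym}$ is the symmetric part and $(\cdot)_+$ is the positive semidefinite part. The vector field is locally Lipschitz and vanishes on $\mathcal X_r$.

Write a block as $UXV^\top$, where $U,V$ have orthonormal columns and $X\succ0$. The flow keeps $U,V$ fixed and acts by
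$$\dot X=-\sigma_{r+1}(X)\,X\hat Y_+X,\qquad\hat Y=X\operatorname{sym}\big(\lambda I+U^\top(\nabla_t\mathcal L)V\big)X.$$
The matrix $X$ decreases in the semidefinite order. It stays positive definite because $X^{-1}$ has bounded derivative. This block contributes $-\sigma_{r+1}(X)\|\hat Y_+\|^2$ to the derivative of $\mathcal F$.

If $\sigma_{r+1}(X)>0$, apply (C.1) to the span of the top $r+1$ eigenvectors of $X$. Testing $\hat Y$ on $X^{-1}x$ gives $\|\hat Y_+\|\ge\nu\,\sigma_{r+1}(X)^2$. Therefore
$$\dot{\mathcal F}\le-\nu^2\sum_t\sigma_{r+1}(T_t)^5 .$$
The flow thus exists for all positive time on $\{\mathcal F\le a\}$. Each $\sigma_{r+1}(T_t)$ is nonincreasing and $\mathcal F$ is bounded below, so these singular values tend to zero uniformly.

Take a compact subset of $\{\mathcal F<b\}$ and run the flow for a long time. Then soft-threshold each block by an amount increasing from zero to $\sigma_{r+1}(T_t)$. This second motion is continuous and uniformly small, so it stays in $\{\mathcal F<b\}$. The combined homotopy ends in $\mathcal X_r$ and fixes every point of $\mathcal X_r$. Hence every map of a disk with boundary in $\mathcal X_r$ deforms into $\mathcal X_r$ relative to its boundary, which proves (ii). ∎

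**Proof of Theorem 4.5(iii).** Let $\Pi$ project onto the top $k$ eigenvectors of $\Sigma=HH^\top/N$, and put $T_0=\Pi+\lambda\Pi\Sigma^+$. Define
$$\mathcal L(T)=\psi\big(\|(T-T_0)H\|/\sqrt N\big),\qquad\psi'(s)=\min\{s,\kappa_0\}.$$
This loss is convex, has Lipschitz gradient, and satisfies $\kappa\le\kappa_0$.

At $T=\Pi$, the argument of $\psi$ is $\lambda(\sum_{i\le k}\mu_i^{-1})^{1/2}<\kappa_0$. The gradient there is $(\Pi-T_0)\Sigma=-\lambda\Pi$. Since $\Pi$ is a subgradient of the trace norm at $\Pi$, this point minimizes $\mathcal F$.

The set of minimizers is convex, and $\mathcal L$ is strictly convex in $TH$ near $\Pi H$. Every minimizer therefore satisfies $TH=\Pi H$ and has rank at least $k$. ∎
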